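# Newsvendor games with bounded correlations: optimal centralization and fair cost allocation

Claude

*Autonomous unpublished manuscript*

**Abstract** Outlets with jointly normal demands and common linear holding and penalty costs can reduce the cost of a shared inventory by steering the correlations between their demands. Burer and Dror solved the resulting semidefinite program when every correlation matrix is available, and asked what happens when the adjustment is limited. We solve the problem in closed form under a common floor $\rho_{ij}\ge-\gamma$, for every $0<\gamma\le1$; their case is $\gamma=1$. Our optimal matrix has rank at most $\lceil 2/\gamma\rceil$, and this bound is best possible. The optimal cost has an explicit nonnegative allocation that no coalition can undercut, even by re-optimizing its own correlations subject to the floor. For two-sided bounds of product form, we characterize when zero cost is attainable. If a positive definite matrix is feasible, we also reduce the program to a maximization with one variable per outlet, all of whose local maxima are global. A five-outlet example shows that under two-sided bounds the optimal cost has in general no formula in radicals.

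**Keywords** Inventory centralization · Semidefinite programming · Joint mixability · Cooperative game theory

**Mathematics Subject Classification** 90B05 · 90C22 · 91A12

## 1 Introduction

When several outlets draw on one stock, a high demand at one of them can be offset by a low demand at another, and the expected inventory cost falls. It falls further if the outlets can influence how their demands move together. The arrangement lasts only if the remaining cost is divided so that no group of outlets would rather leave.

The tools for influencing demand are coarse. By staggering promotions or ordering dates, a firm may make two regions negatively correlated, but it can hardly make one the mirror image of the other. It is therefore natural to confine the correlations to a prescribed range.

We do so in the normal newsvendor model of Eppen (1979). Hartman and Dror (2003) cast the choice of correlations in this model as a semidefinite program (SDP). Building on Shapiro (1982), Burer and Dror (2012) gave a closed-form optimal solution of rank at most two and found the nucleolus of the resulting cost game. They left the case of limited adjustment open, expecting that it would require a general SDP solver.

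Related work mostly concerns the attainability of zero cost. Without bounds, this is possible exactly when no standard deviation exceeds the sum of the others (Ledermann 1940; Delorme and Poljak 1993; see Saunderson et al. 2012). The theory of joint mixability treats the same question for other distributions (Wang and Wang 2016). The closest constrained result we know is due to Koike et al. (2024, Theorem 2): with nonpositive correlations, zero cost is attainable exactly when no variance exceeds the sum of the others. The floors $-1/(k-1)$, for integer $k$, also define the max-$k$-cut relaxation of Frieze and Jerrum (1997). Bhardwaj et al. (2026) study its exactness for weights generated by node features.

Our first goal is to solve the constrained SDP. For every common floor $-\gamma$, we give the optimal cost and an optimal matrix in closed form, with a sharp rank bound that does not depend on the number of outlets (Theorem 3.2). For two-sided bounds of product form, we give a zero-cost criterion that contains both criteria above. When a positive definite matrix is feasible, we also give an exact dual with one variable per outlet (Theorem 3.3). A general formula in radicals is impossible in the two-sided setting (Proposition 3.4).

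Our second goal is to divide the optimal cost. Newsvendor games have nonempty cores (Hartman et al. 2000; Müller et al. 2002), but every core allocation may require paying some outlet to take part. Under a common floor, we give a closed-form allocation that is nonnegative and remains stable when departing coalitions may choose new correlations (Theorem 4.1). For $\gamma=1$ it is the nucleolus found by Burer and Dror.

## 2 Ingredients of the model

Let $U=\{1,\dots,n\}$, $n\ge2$, be the set of outlets. Their demands are jointly normal, with correlation matrix $R=(\rho_{ij})$ and fixed standard deviations
$$\sigma_1\ge\sigma_2\ge\dots\ge\sigma_n>0 .$$
For $x\in\mathbb R^n$ and $S\subseteq U$, let $x(S)=\sum_{i\in S}x_i$, and let $x_S$ be $x$ with the entries outside $S$ set to zero. We write $e$ for the all-ones vector and $t_+=\max\{t,0\}$. With common linear holding and penalty costs, the expected cost of a coalition $S$ is, in suitable units (Eppen 1979),
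$$c_R(S)=\big(\sigma_S^TR\,\sigma_S\big)^{1/2}. \tag{1}$$

### 2.1 Optimizing costs within bounds

Given $-1\le\alpha\le\beta\le1$ and $\theta\in(0,1]^n$, we consider
$$\begin{aligned}\min\quad&\sigma^TR\sigma\\ \text{s.t.}\quad&\operatorname{diag}(R)=e,\quad R\succeq0,\\ &\alpha\,\theta_i\theta_j\le\rho_{ij}\le\beta\,\theta_i\theta_j\quad(i\ne j).\end{aligned}\tag{2}$$
We say that these bounds have *product form*. The factor $\theta_i$ measures how strongly outlet $i$ can be tied to the others.

The *floor problem* is the case $\theta=e$, $\beta=1$, $\alpha=-\gamma$ with $0<\gamma\le1$. A nonnegative floor needs no analysis, since all correlations can then be set equal to it.

### 2.2 Allocating costs

Let $R^*$ be optimal. An allocation $a\in\mathbb R^n$ is *efficient* if $a(U)=c_{R^*}(U)$, and *stable* if $a(S)\le c_{R^*}(S)$ for all $S$. The allocations with both properties form the core.

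Stability presumes that a departing coalition keeps the correlations chosen for $U$. We call $a$ *strongly stable* if $a(S)\le c_R(S)$ for every $S$ and every correlation matrix $R$ on $S$ that obeys the bounds. In the floor problem, any such matrix extends by an identity block to a feasible matrix on $U$.

## 3 Adjusting the correlations within bounds

The result to be extended is the following.

**Theorem 3.1** (Shapiro 1982; Burer and Dror 2012) *For $\gamma=1$, the floor problem has optimal value $(\sigma_1-\sigma_2-\dots-\sigma_n)_+^2$. It has an optimal solution of rank at most two, in which the outlets form at most three perfectly correlated groups.*

We keep Burer and Dror's idea of merging outlets into groups and solving a small problem for the groups. Our proofs do not use Theorem 3.1.

### 3.1 Calculating an optimal solution under a floor

Put
$$\nu=1+\frac1\gamma,\qquad N=\lfloor\nu\rfloor,\qquad \varepsilon=\nu-N,\qquad q(x)=\gamma\big(\nu\|x\|^2-(e^Tx)^2\big). \tag{3}$$
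Then $N\ge2$, and $q$ is the quadratic form of the matrix with unit diagonal and all other entries $-\gamma$. By the Cauchy–Schwarz inequality, $q(x)\ge0$ whenever $x$ has at most $N$ nonzero entries.

#### 3.1.1 The truncation level

Let $B=\{i\in U:i\le N\}$, $C=U\setminus B$ and $m=\sigma(C)$. If $n\le N$, set $L=0$. If $n>N$, let $s_k=\sum_{k<i\le N}\sigma_i$ and $p_k=\sum_{k<i\le N}\sigma_i^2$ for $k=0,\dots,N$, and set $L=\max\{\lambda,\mu\}$, where
$$\lambda=\min_{0\le k<\nu}\frac{s_k+m}{\nu-k},\qquad 
\mu=\min_{0\le k<N}\frac1{\nu-k}\left(s_k+\sqrt{\frac{(\nu-k)p_k-s_k^2}{\nu-k-1}}\right). \tag{4}$$
When $\varepsilon=0$, we take $\mu=0$ instead. In all cases define
$$\bar\sigma_i=\min\{\sigma_i,L\},\qquad y=\sigma-\bar\sigma,\qquad \delta=\nu L-\bar\sigma(U). \tag{5}$$

The number $\lambda$ is a water-filling level of the usual kind. The number $\mu$ accounts for a second obstruction, which arises only when $1/\gamma$ is not an integer. To describe it, let $\psi(t)=t(1-t)$, so that $\psi(t)=\psi(1-t)$ and
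$$\psi(s)+\psi(t)=\psi(s+t)+2st,\qquad \psi(s)-\psi(t)=(s-t)(1-s-t). \tag{6}$$
Given $w_1,\dots,w_N\in(0,1]$, put $d_i=1-w_i$ and $\omega=\nu-\sum_{i\le N}w_i=\varepsilon+\sum_{i\le N}d_i$. The *balance inequality* is
$$\sum_{i\le N}\psi(w_i)\ge\psi(\omega),\qquad\text{or equivalently}\qquad \omega^2\ge\varepsilon+\sum_{i\le N}d_i^2. \tag{7}$$
It always holds when $\varepsilon=0$.

**Lemma 3.1** *Let $\varepsilon>0$. If (7) holds with equality, then $w_i\ge\omega$ for all $i\le N$. If (7) fails, then $w_i>\omega$ for all $i\le N$.*

*Proof* We have $\omega>d_i$, and (6) gives $(\omega-d_i)(w_i-\omega)=\psi(\omega)-\psi(w_i)$. The right side is nonnegative in the first case and positive in the second. □

**Lemma 3.2** *Let $n>N$. Then $L>\sigma_{N+1}$ and $\delta\ge0$. The numbers $w_i=\bar\sigma_i/L$, $i\le N$, satisfy (7), with $\omega=(m+\delta)/L$. If $\delta>0$, then $\varepsilon>0$ and (7) holds with equality.*

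*Proof* For $t>0$ let $d_i(t)=(1-\sigma_i/t)_+$ and $\omega(t)=\varepsilon+\sum_{i\le N}d_i(t)$. Since $\sigma$ is sorted,
$$t\,\omega(t)=\max_{0\le k\le N}\{(\nu-k)t-s_k\}.$$
This nondecreasing function equals $m$ at $t=\lambda$, and equals $\varepsilon\sigma_{N+1}<m$ at $t=\sigma_{N+1}$. Hence $L>\sigma_{N+1}$. Moreover, $\delta=L\omega(L)-m$ is nonnegative and vanishes if $L=\lambda$. This settles the case $\varepsilon=0$.

Let $\varepsilon>0$ and $\Gamma(t)=\omega(t)^2-\varepsilon-\sum_{i\le N}d_i(t)^2$. It suffices to show that $\Gamma$ is nondecreasing and $\Gamma(\mu)=0$. The expression $(\varepsilon+\sum d_i)^2-\sum d_i^2$ increases strictly in each $d_i$ on the nonnegative orthant. So $\Gamma$ equals $\varepsilon^2-\varepsilon<0$ up to $\sigma_N$, and then increases strictly toward $\nu^2-\nu>0$. Let $t^*>\sigma_N$ be its zero.

The $k$th candidate $\mu_k$ for $\mu$ in (4) is the unique solution of
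$$\varepsilon t+\sum_{k<i\le N}(t-\sigma_i)=\Big(\varepsilon t^2+\sum_{k<i\le N}(t-\sigma_i)^2\Big)^{1/2}. \tag{8}$$
Replacing each $t-\sigma_i$ by its positive part cannot decrease the left side or increase the right side. Adding the terms with $i\le k$ and using the monotonicity just noted gives $\Gamma(\mu_k)\ge0$. Thus $\mu_k\ge t^*$ for every $k$. Finally, $t^*$ solves (8) when $k<N$ is the number of indices with $\sigma_i>t^*$. Hence $\mu=t^*$. □

In particular, $y$ always vanishes outside $B$.

#### 3.1.2 The balanced case

A list $w_1\ge\dots\ge w_r$ of numbers in $(0,1]$ is *balanced* if its sum is $\nu$ and its first $N$ entries satisfy (7). The sum forces $r\ge N$.

**Proposition 3.1** *For every balanced list $w$, the construction below gives a correlation matrix $R$ with entries at least $-\gamma$ and $Rw=0$. It has at most $\lceil2/\gamma\rceil+1$ distinct rows and rank at most $\lceil2/\gamma\rceil$.*

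*Proof* Replace the two smallest entries by their sum, and re-sort, for as long as the result is a balanced list. A matrix for a merged list gives one for the preceding list by duplicating a row and a column, which preserves the rank.

We may therefore assume that no merge is possible. We show that then $r<2\nu$. This gives both bounds, since $r\le\lceil2/\gamma\rceil+1$ and $R$ is singular.

We take $R=\gamma(\nu H-ee^T)$. What is needed is a symmetric, entrywise nonnegative $H$ with unit diagonal, $Hw=e$ and $\nu H\succeq ee^T$.

*Case 1: $w_{r-1}+w_r>1$.* Any two entries sum to more than $1$, so $r<2\nu$. By (6), $\psi(w_r)$ is the largest of the numbers $\psi(w_i)$. We claim that
$$\psi(w_r)\le\sum_{i<r}\psi(w_i).$$
If $r=N$, all entries equal $1$. If $r=N+1$, the claim is (7). If $r\ge N+2$, it follows from $w_i>1-w_r$ for $i<r$ and $\sum_{i<r}(1-w_i)=r-1-\nu+w_r>w_r$.

Now divide a circle into consecutive arcs of lengths $\psi(w_1),\dots,\psi(w_r)$. By the claim, no arc exceeds a semicircle. Let $f_{ij}$ be the length of the part of arc $i$ that is antipodal to arc $j$, with $f=0$ if all lengths vanish. Then $f$ is symmetric, has zero diagonal, and has row sums $\psi(w_i)$. Setting $H_{ij}=f_{ij}/(w_iw_j)$ for $i\ne j$ gives $Hw=e$.

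Let $w'$ be $w$ with its last entry replaced by $\max\{w_r,1-w_r\}$. We have $\sum_{j\ne r}H_{rj}w'_j=1-w_r\le w_r'$. For $i<r$ we have $w_i>1/2$ and $H_{ir}\le(1-w_i)/w_r<1$, so
$$\sum_{j\ne i}H_{ij}w'_j\le1-w_i+(1-2w_r)_+\le w_i'.$$
Thus the matrix $(w_i'H_{ij}w_j')$ is diagonally dominant, and $H\succeq0$. By the Cauchy–Schwarz inequality, $(e^Tx)^2=(w^THx)^2\le\nu\,x^THx$ for all $x$.

*Case 2: $w_{r-1}+w_r\le1$.* Write $u=w_{r-1}$ and $v=w_r$. The merged list violates (7), so $\varepsilon>0$. Let $\omega\ge\varepsilon$ be the sum of its entries other than the $N$ largest. The entry $u+v$ is among the $N$ largest, since otherwise (7) would read the same for both lists. Lemma 3.1 gives $u+v>\omega$. Each entry counted in $\omega$ is at least $u>\omega/2$, so there is exactly one. Hence $r=N+2<2\nu$ and $\omega=w_N\ge u\ge v$.

Define $h<1$ by
$$2(1-h)uv=\psi(\omega)-\psi(u+v)-\sum_{i<N}\psi(w_i). \tag{9}$$
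The nonnegative numbers $1-u-v$ and $1-w_i$, $i<N$, sum to $\omega-\varepsilon$. By (6), the right side of (9) is therefore at most
$$\psi(\omega)-\psi(\omega-\varepsilon)=\varepsilon(1+\varepsilon-2\omega).$$
The same sum shows that $u+v+\omega\ge1+\varepsilon$. Hence $3\omega\ge1+\varepsilon$, and $(\omega-u)(\omega-v)\ge0$ gives
$$uv\ge\omega(u+v-\omega)\ge\omega(1+\varepsilon-2\omega).$$
It follows that $1-h\le\varepsilon/(2\omega)\le2\varepsilon/(1+\varepsilon)$. So $h>0$ and $2/(1+h)\le1+\varepsilon$.

On the indices other than $N$, let $G$ be the identity matrix with $h$ inserted in positions $(r-1,r)$ and $(r,r-1)$. Extend $G$ symmetrically to $H$ by
$$H_{NN}=1,\qquad H_{iN}=\frac1\omega\Big(1-\sum_{j\ne N}G_{ij}w_j\Big)\ge0\quad(i\ne N).$$
The equation $Hw=e$ holds in the rows $i\ne N$ by construction. It holds in row $N$ because (6) and (9) give
$$\sum_{i\ne N}H_{iN}w_i=\frac1\omega\Big(\sum_{i\ne N}\psi(w_i)-2huv\Big)=1-\omega.$$
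Also $G\succ0$ and $e^TG^{-1}e=N-1+2/(1+h)\le\nu$, so $\nu G\succeq ee^T$. Finally, $\nu H-ee^T$ annihilates $w$, and every vector differs by a multiple of $w$ from one whose $N$th entry is zero. Hence $\nu H\succeq ee^T$. □

#### 3.1.3 The general case

We prove a lower bound for all coalitions at once, since it will also be needed in Sect. 4.

**Proposition 3.2** *If $R$ is feasible for the floor problem and $S\cap B\ne\emptyset$, then*
$$c_R(S)^2\ge q(y_S)+2\gamma\delta\,y(S)+\delta^2. \tag{10}$$

*Proof* Since $\bar\sigma_i=L$ wherever $y_i>0$, every $P\subseteq U$ satisfies
$$q(\sigma_P)=q(y_P)+2\gamma\,y(P)\big(\nu L-\bar\sigma(P)\big)+q(\bar\sigma_P). \tag{11}$$
Suppose $\delta=0$. Using $R\succeq0$, then $\rho_{ij}\ge-\gamma$, and then $\bar\sigma(S)\le\nu L$, we get
$$c_R(S)^2\ge\sum_{i,j\in S}\rho_{ij}(\sigma_i\sigma_j-\bar\sigma_i\bar\sigma_j)\ge q(\sigma_S)-q(\bar\sigma_S)\ge q(y_S).$$

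Suppose $\delta>0$. Scale $\sigma$ so that $L=1$, and put $\omega=m+\delta$, $P=S\cap B$ and $s=\bar\sigma(P)$. Lemmas 3.1 and 3.2 give $\omega\le s\le\nu-\omega$ and $\sum_{i\in P}\psi(\bar\sigma_i)\le\psi(\omega)$. Therefore
$$q(\bar\sigma_P)=\gamma s(\nu-s)-\gamma\nu\sum_{i\in P}\psi(\bar\sigma_i)\ge\gamma\omega(\nu-\omega)-\gamma\nu\psi(\omega)=\omega^2 .$$
Let $x=\sqrt{m/\omega}\;\bar\sigma_P+\sqrt{\omega/m}\;\sigma_{S\cap C}$. The coefficient $\sigma_i\sigma_j-x_ix_j$ is nonnegative for $i,j\in P$. It equals $y_i\sigma_j$ for $i\in P$ and $j\in S\cap C$, and it equals $-(\delta/m)\sigma_i\sigma_j$ for $i,j\in S\cap C$. From $-\gamma\le\rho_{ij}\le1$, $\sigma(S\cap C)\le m$ and (11),
$$\begin{aligned}c_R(S)^2&\ge\sigma_S^TR\sigma_S-x^TRx\\&\ge q(\sigma_P)-\frac m\omega q(\bar\sigma_P)-2\gamma m\,y(P)-\delta m\\&\ge q(y_S)+2\gamma\delta\,y(S)+\frac\delta\omega q(\bar\sigma_P)-\delta m .\end{aligned}$$
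The last two terms total at least $\delta\omega-\delta m=\delta^2$. □

**Theorem 3.2** *Let $0<\gamma\le1$, and define $q$, $y$ and $\delta$ by (3)–(5).*

(a) *The optimal value of the floor problem is*
$$V=q(y)+2\gamma\delta\,y(U)+\delta^2. \tag{12}$$

(b) *The matrix $R^*$ constructed below is optimal. Its rank is at most $\lceil2/\gamma\rceil$, and it divides the outlets into at most $\lceil2/\gamma\rceil+1$ perfectly correlated groups.*

(c) *For every $\gamma$, there is an instance in which no optimal solution has smaller rank or fewer groups than these bounds.*

*Proof* Proposition 3.2 with $S=U$ shows that the optimal value is at least $V$. If $n\le N$, set all correlations to $-\gamma$. This matrix is feasible, has value $q(\sigma)=V$, and has order $n\le\nu\le2/\gamma$.

Let $n>N$. If $\delta=0$, apply Proposition 3.1 to the list $\bar\sigma/L$. If $\delta>0$, apply it to $(\bar\sigma_1,\dots,\bar\sigma_N,m+\delta)/L$, and give each outlet of $C$ a copy of the last row and column. These lists are balanced by Lemmas 3.1 and 3.2.

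In either case, the resulting matrix $R^*$ is feasible, satisfies the bounds in (b), and annihilates $\bar\sigma+(\delta/m)\sigma_C$. If $y_i>0$, then the list entry of outlet $i$ is $1$, and $Hw=e$ forces $\rho^*_{ij}=-\gamma$ for all $j\ne i$. Hence
$$\sigma^TR^*\sigma=\Big(y-\frac\delta m\sigma_C\Big)^TR^*\Big(y-\frac\delta m\sigma_C\Big)=V .$$

For (c), take $n=\lceil2/\gamma\rceil+1$ and $\sigma=e$. The common correlation $-1/(n-1)$ is feasible and has value zero, so every optimal $R$ satisfies $Re=0$. The nonnegative matrix $(R+\gamma ee^T)/(1+\gamma)$ then has unit diagonal and row sums $n/\nu<2$. It is strictly diagonally dominant, hence nonsingular. So $R$ has $n$ distinct rows and rank at least $n-1$. □

For $\gamma=1$ this is Theorem 3.1. For a general floor, the single inequality that decides zero cost is replaced by two.

**Corollary 3.1** *Let $n>N$. The floor problem has value zero if and only if $\nu\sigma_1\le\sigma(U)$ and $q(\sigma_B)\le m^2$.*

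*Proof* If $R$ is feasible with value zero, then $R\sigma=0$. The first row gives the first inequality, and $q(\sigma_B)\le c_R(B)^2=c_R(C)^2\le m^2$. Conversely, the first inequality gives $\lambda=\sigma(U)/\nu\ge\sigma_1$. The second gives $\mu\le\lambda$, by the term $k=0$ in (4). So $y=0$ and $\delta=0$. □

### 3.2 Optimal solutions under two-sided bounds

We return to the general problem (2). Let $\mathcal M$ be the set of symmetric matrices with unit diagonal that obey its bounds, whether semidefinite or not. With $\eta(t)=\min\{\alpha t,\beta t\}$, define
$$\begin{aligned}g(z)&=\sum_i(\sigma_i^2-z_i^2)+2\sum_{i<j}\theta_i\theta_j\,\eta(\sigma_i\sigma_j-z_iz_j),\\ \Phi(\chi)&=\sum_i\chi_i\sigma_i^2+\sum_{i<j}\theta_i\theta_j\sigma_i\sigma_j\,\eta(\chi_i+\chi_j).\end{aligned}$$
Then $g(z)=\min_{R\in\mathcal M}(\sigma^TR\sigma-z^TRz)$, so $g(z)$ is a lower bound for (2). Let $\mathcal M(z)$ be the set of minimizers. It consists of the matrices in $\mathcal M$ that have $\rho_{ij}$ at its lower bound when $z_iz_j<\sigma_i\sigma_j$, and at its upper bound when $z_iz_j>\sigma_i\sigma_j$.

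The main step is to obtain semidefiniteness from linear conditions alone. The next lemma is a weighted relative of a known fact: the algebraic connectivity of a non-complete threshold graph equals its minimum degree (Merris 1994). Ordered off-diagonal entries and threshold graphs also appear in the work of Blekherman et al. (2026) on copositivity.

**Lemma 3.3** *Let $K$ be symmetric, with $K\zeta=0$ for some $\zeta>0$. Suppose that there is an index $p$ such that $K_{ij}\le\min\{K_{ip},K_{jp}\}$ for all $i\ne j$. Then $K\succeq0$.*

*Proof* Normalize $\zeta(U)=1$, and write an arbitrary vector as $x_i=\zeta_if_i$. From $K\zeta=0$,
$$-x^TKx=\sum_{i<j}K_{ij}\,\zeta_i\zeta_j(f_i-f_j)^2. \tag{13}$$
For $A\subseteq U$ let
$$D(A)=\sum_{i<j,\ i,j\in A}\zeta_i\zeta_j(f_i-f_j)^2=\zeta(A)\min_{t}\sum_{i\in A}\zeta_i(f_i-t)^2 .$$
The second expression shows that $D(A)\le\zeta(A)D(U)$. Put $\kappa=\min_iK_{ip}$ and $A_t=\{i:K_{ip}>t\}$. By the hypothesis, (13) is at most
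$$\kappa D(U)+\int_\kappa^\infty D(A_t)\,dt\le D(U)\Big(\kappa+\int_\kappa^\infty\zeta(A_t)\,dt\Big)=D(U)\sum_i\zeta_iK_{ip}=0. \qquad\square$$

**Proposition 3.3** *Let $z>0$, and suppose that $Rz=0$ for some $R\in\mathcal M(z)$. Among all such matrices, the one minimizing $\sum_{i<j}z_iz_j\rho_{ij}^2/(\theta_i\theta_j)$ is positive semidefinite. It is optimal for (2), with value $g(z)$.*

*Proof* Put $K_{ij}=\rho_{ij}/(\theta_i\theta_j)$, $\zeta_i=\theta_iz_i$ and $t_i=z_i/\sigma_i$. Then $K\zeta=0$ and $K_{ii}\ge1\ge\beta$. All constraints are linear, so the equations $K\zeta=0$ admit Lagrange multipliers. Thus, for some $\xi\in\mathbb R^n$, the chosen matrix minimizes
$$\sum_{i<j}\zeta_i\zeta_j\big(K_{ij}^2-2(\xi_i+\xi_j)K_{ij}\big)$$
over all of $\mathcal M(z)$.

For $i\ne j$, we therefore have $K_{ij}=\alpha$ if $t_it_j<1$ and $K_{ij}=\beta$ if $t_it_j>1$. If $t_it_j=1$, then $K_{ij}$ is the point of $[\alpha,\beta]$ nearest to $\xi_i+\xi_j$. So $K_{ij}$ is a nondecreasing function of $(t_it_j,\ \xi_i+\xi_j)$ in the lexicographic order.

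Lemma 3.3 now applies to an index $p$ for which $(t_p,\xi_p)$ is lexicographically largest. Hence $R\succeq0$, and $\sigma^TR\sigma=\sigma^TR\sigma-z^TRz=g(z)$. □

**Theorem 3.3** *Consider (2), with $-1\le\alpha\le\beta\le1$ and $\theta\in(0,1]^n$.*

(a) *A feasible matrix of value zero exists if and only if $\Phi(\chi)\le0$ for all $\chi\in\{-1,0,1\}^n$. If $\theta=e$, it suffices to test the $\binom{n+2}2$ nonincreasing vectors $\chi$.*

(b) *If some feasible matrix is positive definite, then the optimal value is $\max_{z\ge0}g(z)$, and every local maximizer of $g$ on the nonnegative orthant attains it.*

*Proof* (a) By Proposition 3.3 with $z=\sigma$, value zero is attainable exactly when $R\sigma=0$ for some $R\in\mathcal M$. By separation, this holds exactly when
$$\Phi(\xi)=\min_{R\in\mathcal M}\sum_i\xi_i\sigma_i(R\sigma)_i\le0\qquad\text{for all }\xi\in\mathbb R^n.$$
Write $\xi=\int_0^\infty\chi^t\,dt$, where $\chi^t_i=\operatorname{sign}\xi_i$ if $|\xi_i|>t$ and $\chi_i^t=0$ otherwise. Each sum $\chi^t_i+\chi^t_j$ is zero or has the sign of $\xi_i+\xi_j$. Hence $\Phi(\xi)=\int_0^\infty\Phi(\chi^t)\,dt$, which proves the first claim.

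Let $\theta=e$, and let $\chi$ be the lexicographically largest maximizer of $\Phi$ on $\{-1,0,1\}^n$. Suppose that $d=\chi_j-\chi_i>0$ for some $i<j$, and put
$$E=\sum_{k\ne i,j}\sigma_k\big(\eta(\chi_j+\chi_k)-\eta(\chi_i+\chi_k)\big).$$
Lowering $\chi_j$ to $\chi_i$ does not increase $\Phi$, and the slopes of $\eta$ are at most $1$. This gives $d(\sigma_i+\sigma_j)+E\ge0$. Exchanging $\chi_i$ and $\chi_j$ changes $\Phi$ by $(\sigma_i-\sigma_j)\big(d(\sigma_i+\sigma_j)+E\big)\ge0$, contrary to the choice of $\chi$.

(b) A positive definite member of $\mathcal M$ forces $g(z)\to-\infty$ as $\|z\|\to\infty$, so the maximum exists. Let $z$ be a local maximizer on the orthant. It suffices to find a feasible matrix of value $g(z)$.

Suppose $z=0$, and let $R_0$ have all correlations at their lower bounds. Near the origin, $g(x)=\sigma^TR_0\sigma-x^TR_0x$. Thus $x^TR_0x\ge0$ for all $x\ge0$. If $\alpha\le0$, then $x^TR_0x\ge|x|^TR_0|x|\ge0$ for every $x$. If $\alpha>0$, then $R_0$ is $\alpha\theta\theta^T$ plus a nonnegative diagonal matrix. In both cases $R_0$ is feasible and has value $g(0)$.

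Suppose $z\ne0$. The function $g$ is a minimum of finitely many quadratics, one for each vertex of $\mathcal M$. Its derivative in a direction $x$ is therefore $\min_{R\in\mathcal M(z)}(-2x^TRz)$. This is nonpositive for every $x$ that is nonnegative on the zero entries of $z$. By the minimax theorem, applied to such $x$ in the unit ball, a single $R\in\mathcal M(z)$ satisfies $x^TRz\ge0$ for all of them.

So $Rz\ge0$, and $(Rz)_i=0$ whenever $z_i>0$. The latter requires $\alpha<0$. If some $z_i$ were zero, row $i$ would be at its lower bounds, giving $(Rz)_i=\alpha\theta_i\,\theta^Tz<0$. Hence $z>0$ and $Rz=0$, and Proposition 3.3 applies. □

The inequalities in (a) are weighted analogues of those describing the polytope of degree sequences (Peled and Srinivasan 1989). The point is that they suffice for a *semidefinite* solution. With $\theta=e$, $\alpha=-1$ and $\chi=(1,-1,\dots,-1)$, one obtains the classical condition when $\beta=1$ and the condition of Koike et al. when $\beta=0$.

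Formula (12) involves nothing worse than square roots. The next result, proved in the Appendix, shows that part (b) cannot in general be made equally explicit.

**Proposition 3.4** *Let $\sigma=(s,4,2,2,1)$, with bounds $-\frac12\le\rho_{ij}\le0$. On some interval $s_0<s<16$, the optimal value of (2) is an algebraic function of $s$ that is not expressible by radicals over $\mathbb C(s)$.*

### 3.3 Examples

For the three instances used by Burer and Dror, Theorem 3.2 gives the following optimal costs $\sqrt V$.

| $\sigma$ | $\gamma=1$ | $\gamma=1/2$ | $\gamma=1/4$ |
|---|---|---|---|
| $(30,5,4,3,2,1)$ | $15$ | $22.5$ | $\sqrt{692.5}$ |
| $(15,5,4,3,2,1)$ | $0$ | $7.5$ | $\sqrt{130}$ |
| $(6,5,4,3,2,1)$ | $0$ | $0$ | $\sqrt{8.5}$ |

In the last row with $\gamma=1/2$, we have $L=7$. Merging ends in Case 1 with the groups $\{1\},\{4,5,6\},\{2\},\{3\}$. Their correlation matrix is
$$\begin{pmatrix}1&-1/2&-1/4&-7/16\\-1/2&1&-1/2&-1/8\\-1/4&-1/2&1&-1/8\\-7/16&-1/8&-1/8&1\end{pmatrix},$$
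which annihilates the vector $(6,6,5,4)$ of group totals.

To see the role of $\mu$, take $\gamma=7/9$ and $\sigma=(6,6,1,1)$. Here $\lambda=49/8>\sigma_1$, so water-filling alone would predict zero cost. However, $\mu=7$, so $y=0$, $\delta=2$, and the optimal cost is $2$. It is attained by $\rho_{12}=-7/9$, $\rho_{34}=1$ and all other correlations equal to $-1/3$.

### 3.4 Remarks for the manager

Under a floor, the number of groups to be coordinated is bounded in terms of the floor alone. Five groups suffice if correlations down to $-1/2$ can be induced, however many outlets there are.

Formula (12) also separates two sources of cost. The vector $y$ records outlets whose variability is too large to be absorbed. The number $\delta$ records a shortage of small outlets with which to offset the $N$ largest jointly.

## 4 Fair allocations under a correlation floor

We now divide the optimal cost $\sqrt V$ of the floor problem. If $V=0$, let $a=0$. Otherwise put
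$$\tau=\max_{1\le k\le n}\frac{y(U)^2-\nu\sum_{i>k}y_i^2}{y_1+\dots+y_k},$$
with $\tau=0$ if $y=0$, and define
$$a_i=\frac1{\sqrt V}\Big(\gamma y_i(\nu y_i-\tau)_++2\gamma\delta y_i+\frac{\delta^2}N\Big)\quad(i\in B),\qquad a_i=0\quad(i\in C). \tag{14}$$

**Theorem 4.1** *In the floor problem with $0<\gamma\le1$, the allocation $a$ is nonnegative, efficient and strongly stable. In particular, it lies in the core of the cost game of every optimal matrix. If $\gamma=1$, it charges the whole cost to outlet 1.*

We defer the proof to the Appendix.

At most $\lfloor1+1/\gamma\rfloor$ outlets pay anything. For $\sigma=(6,5,4,3,2,1)$ and $\gamma=1/4$, outlets 1 and 2 pay $6.6/\sqrt{8.5}$ and $1.9/\sqrt{8.5}$, and the others pay nothing. When $\gamma=1$ and the cost is positive, charging everything to outlet 1 is the nucleolus (Burer and Dror 2012, Theorem 4.1). We do not claim that (14) is the nucleolus for other floors.

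Two examples mark the limits of the theorem. First, optimality matters. Let $\sigma=(1,1,1)$ and $R=vv^T$ with $v=(1,-1,-1)^T$. The coalitions $\{1,2\}$ and $\{1,3\}$ have cost zero and $U$ has cost $1$, so the core has no nonnegative member.

Second, the theorem does not extend to two-sided bounds. Take $-\frac14\le\rho_{ij}\le0$, two outlets with $\sigma_i=4$ and sixteen with $\sigma_i=1$. Either large outlet can cancel the sum of the small ones, taken independent. So the only nonnegative, strongly stable allocation is zero, whereas the cost of $U$ is at least $\sqrt{24}-4>0$.

## 5 Summary

The closed-form theory of optimal centralization for normal demands extends to every common floor on the correlations. The optimal cost is explicit, the rank bound $2$ becomes the sharp bound $\lceil2/\gamma\rceil$, and the cost has an explicit nonnegative, strongly stable allocation. Under two-sided bounds of product form, zero cost is still decided by explicit inequalities. If a positive definite matrix is feasible, a single vector certifies optimality, although a formula in radicals need not exist.

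Two questions remain open here. We have not determined the nucleolus for $\gamma<1$. We have also not treated arbitrary pair-specific bounds, which lack the ordering used in Proposition 3.3.

## Appendix: Proofs of Theorem 4.1 and Proposition 3.4

### A.1 Proof of Theorem 4.1

We may assume $V>0$. Let $b_i=\gamma y_i(\nu y_i-\tau)_+$.

**Lemma A.1** *We have $b(U)=q(y)$, and $b(S)\le q(y_S)$ for all $S\subseteq U$.*

*Proof* Assume $y\ne0$, the other case being trivial. Since $y$ is sorted,
$$b(U)=\gamma\max_{0\le k\le n}\sum_{i\le k}y_i(\nu y_i-\tau).$$
By the definition of $\tau$, the largest of these sums with $k\ge1$ equals $q(y)/\gamma$. This is nonnegative because $y$ vanishes outside $B$. Hence $b(U)=q(y)$.

Let $\pi_i=y_i\min\{\nu y_i,\tau\}$ and
$$\phi(S)=\pi(S)-y(S)^2=\big(q(y_S)-b(S)\big)/\gamma.$$
Fix $S$, and put $t=y(S)$ and $S'=\{i:\min\{\nu y_i,\tau\}<2t\}$. The set $S'$ minimizes $\pi(\cdot)-2t\,y(\cdot)$, so
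$$\phi(S)=\pi(S)-2t\,y(S)+t^2\ge\pi(S')-2t\,y(S')+t^2\ge\phi(S').$$
If $\tau<2t$, then $S'=U$ and $\phi(S')=0$. Otherwise $\pi_i=\nu y_i^2$ on $S'$, and $\phi(S')=q(y_{S'})/\gamma\ge0$. □

*Proof of the theorem* Clearly $a\ge0$. Lemma A.1 and (12) give $a(U)=\sqrt V$; here $|B|=N$ whenever $\delta>0$.

Let $R$ be feasible. If $S$ misses $B$, then $a(S)=0$. Otherwise $0\le a(S)\le\sqrt V$, and Lemma A.1 and Proposition 3.2 give
$$a(S)^2\le\sqrt V\,a(S)\le q(y_S)+2\gamma\delta\,y(S)+\delta^2\le c_R(S)^2 .$$
This is strong stability.

Finally, let $\gamma=1$, so that $\delta=0$. If $n\ge3$, then $L=\min\{\sigma(U)/2,\ \sigma(U)-\sigma_1\}\ge\sigma_2$, and only $y_1$ can be positive. If $n=2$, then $\tau\ge\big((\sigma_1+\sigma_2)^2-2\sigma_2^2\big)/\sigma_1\ge2\sigma_2$, and $a_2=0$. □

### A.2 Proof of Proposition 3.4

For small $u>0$, let $x>0$ be given by
$$x^2=\frac{1-4u-8u^2}{4(1-2u^2)}.$$
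Define $R(u)$ by $\rho_{12}=\rho_{13}=\rho_{14}=-\frac12$, $\rho_{15}=-x$, $\rho_{23}=\rho_{24}=-u$, and all other correlations zero. This matrix obeys the bounds and annihilates the positive vector
$$z=\Big(1,\ \frac{1+2u}{2(1-2u^2)},\ \frac{1+u}{2(1-2u^2)},\ \frac{1+u}{2(1-2u^2)},\ x\Big).$$
It is positive semidefinite by (13). Choose $s=8x/(z_2z_3)$, that is,
$$s^2=256\,F(u),\qquad F(u)=\frac{(1-2u^2)^3(1-4u-8u^2)}{(1+u)^2(1+2u)^2}.$$
Since $F(0)=1$ and $F'(0)=-10$, small $u>0$ correspond analytically and bijectively to $s$ slightly below $16$.

Rescale $z$ so that the ratios $t_i=z_i/\sigma_i$ satisfy $t_1t_5=t_2t_3=1$. At $u=0$ they are proportional to $(1,2,4,4,8)$. So for small $u$ we have $t_1<t_2<1<t_3=t_4<t_5$, which gives $R(u)\in\mathcal M(z)$. Thus $R(u)$ has value $g(z)$ and is optimal, and the optimal value is
$$V(s)=s^2-8s+25-2xs-32u .$$
Holding $R(u)$ fixed while $s$ varies gives an upper bound that touches $V$, so $V'(s)=2s-8-2x$. As $V$ is algebraic, $V'$ lies in $\mathbb C(s,V)$, and hence so does $u$. If $V$ were expressible by radicals, then $u$ would be expressible by radicals over $\mathbb C(F(u))$. The monodromy group of the degree-8 rational function $F$ would then be solvable.

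We rule this out by the method of Ritt (1922), using three standard facts:

- The monodromy group of a rational function is primitive unless the function is a composition of two rational functions of smaller degree.
- The group contains a permutation whose cycle lengths are the orders of the poles.
- The only solvable primitive groups of degree 8 are $\mathrm{AGL}(1,8)$ and $\mathrm{A\Gamma L}(1,8)$, and neither has an element of order 4 (see Dixon and Mortimer 1996).

The poles of $F$ are $\infty,-1,-\frac12$, of orders $4,2,2$. It therefore suffices to exclude a decomposition $F=F_1\circ F_2$ with $\deg F_2\in\{2,4\}$. The zeros of $F$ are the triple zeros $\pm1/\sqrt2$ and the simple zeros $(-1\pm\sqrt3)/4$.

If $\deg F_2=2$, then $F$ is invariant under a nontrivial Möbius involution. It must fix $\infty$ and permute the triple zeros, so it is $u\mapsto-u$. But this map does not preserve the poles.

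If $\deg F_2=4$, normalize $F_2(\infty)=\infty$. This pole of $F_2$ has order at least 2. Since $F$ has zeros of odd order, $F_1$ has two distinct zeros $\kappa_1,\kappa_2$, both finite. Each $F_2-\kappa_i$ then vanishes at one triple and one simple zero of $F$. At infinity,
$$\frac{F_2-\kappa_1}{F_2-\kappa_2}=1+O(u^{-2}),$$
so the two sets of four zeros, counted with multiplicity, have equal sums. This would require $6/\sqrt2=\sqrt3/2$, which is false. □
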